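# Sharp Limits of SGD for Stochastic Optimal Control Matching on Linear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Optimal Control Matching (SOCM) learns a control by importance-weighted least squares, and tunes a family of reparameterization matrices to make the regression target less noisy. We determine how much these matrices can achieve under on-policy stochastic gradient descent (SGD). We study the Linear Ornstein–Uhlenbeck problem with state-independent controls and matrices. There the loss is a quadratic with condition number one, and the optimal matrices remove all noise from the target. Let $D>1$ be the initial KL divergence to the optimal process. For every constant step size and batch size, and all matrices with uniformly bounded values and derivatives, the probability that the divergence has not fallen to $1$ within $N$ iterations is at least of order $1/\log\log N$. The optimal matrices attain this bound. At fixed normalized step size and batch size, their training time exceeds $\exp(D^\beta)$ with probability tending to $1/\beta$ as $D\to\infty$, for every $\beta>1$. If step sizes, preconditioners, batch sizes and matrices are chosen freely from the past, then $e^{(1+o(1))D}$ trajectories are necessary and sufficient for success with probability tending to one. We also give a two-parameter model on which SGD diverges almost surely for every constant step size, batch size and initialization.

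## 1 Introduction

High-dimensional stochastic control problems are often solved by simulating the current control and taking a gradient step on a loss. Domingo-Enrich et al. (2023) proposed SOCM as a loss with two attractive properties. It is convex in the control, and its regression target contains free *reparameterization matrices* that can be trained to reduce noise. They identified the variance of an importance weight as the main remaining obstacle.

How far can better matrices take the method? Their Linear Ornstein–Uhlenbeck benchmark is a natural test, because its optimal matrices make the target equal to the optimal control on every trajectory. The weight is then the only source of noise. At KL divergence $D$ from the optimum its relative variance is $e^{2D}-1$, which suggests a training time of about $e^{2D}$.

This guess is wrong in both directions. Constant-step SGD can be far slower, and well-tuned SGD is faster. We prove the following results. The first three concern this benchmark, in continuous time, with state-independent controls and matrices.

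- **A lower bound for all bounded matrices** (Theorem 1). With constant step size and batch size, the failure probability after $N$ iterations is $\Omega(1/\log\log N)$. The time-averaged expected error tends to infinity from every non-optimal start.
- **A matching limit law** (Theorem 2). The optimal matrices attain the bound. As $D\to\infty$ at fixed normalized step size and batch size, their median training time is $\exp(D^{2+o(1)})$ and their 90% quantile is $\exp(D^{10+o(1)})$.
- **The exact value of tuning** (Theorem 3). When step sizes, preconditioners, batch sizes and matrices may depend arbitrarily on the past, success with probability tending to one costs $e^{(1+o(1))D}$ trajectories.
- **Divergence** (Theorem 4). With identity matrices, constant-step SGD diverges almost surely on a two-parameter model. With a linear feedback model, it diverges with positive probability even under the optimal matrices.

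These are lower bounds for an algorithm, since the control problems themselves are easy. The original experiments use neural networks and Adam, and our theorems do not contradict them. For Adam we prove only a bound that depends on the scale of the loss (Proposition 2).

## 2 Framework

### 2.1 Setup and preliminaries

Let $\sigma\in\mathbb R^{d\times d}$ be invertible and let $\lambda>0$. The Linear Ornstein–Uhlenbeck problem is

$$\min_u\ \mathbb E\Big[\tfrac12\int_0^T\|u\|^2\,dt+g(X_T)\Big],\qquad dX_t=(AX_t+\sigma u)\,dt+\sqrt\lambda\,\sigma\,dB_t,$$

where $g(x)=\langle\gamma,x\rangle+\text{const}$ and $X_0$ is deterministic. Its solution is $u^*(t)=-\sigma^\top e^{A^\top(T-t)}\gamma$.

**The SOCM loss.** Given matrices $M_t(s)$ with $M_t(t)=I$, define

$$R(t,s)=\sigma^\top\big(M_t(s)A^\top-\partial_sM_t(s)\big)\sigma^{-\top},\qquad (Rh)(t)=\int_t^TR(t,s)h(s)\,ds.$$

We write $\xi$ for the white noise $\dot B$. Thus $\langle h,\xi\rangle=\int_0^T\langle h,dB\rangle$ and $(R\xi)(t)=\int_t^TR(t,s)\,dB_s$. Norms and inner products of functions are those of $L^2=L^2([0,T];\mathbb R^d)$.

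For trajectories sampled with $u$, the matching vector field and importance weight of Domingo-Enrich et al. (2023, Theorem 1) are

$$w_t=-\sigma^\top M_t(T)\gamma+R(u+\sqrt\lambda\,\xi)(t),\qquad \alpha=\exp\Big(-\frac{g(X_T)}\lambda-\frac{\langle u,\xi\rangle}{\sqrt\lambda}-\frac{\|u\|^2}{2\lambda}\Big).$$

The loss is $\mathcal L(u,M)=T^{-1}\mathbb E[\alpha\|u-w\|^2]$. The trajectory, $\alpha$ and $w$ are held fixed when differentiating in $u$.

**Lemma 1 (Normal form).** *Let $z=(u-u^*)/\sqrt\lambda$, evaluated along the trajectory. There is a constant $Z>0$, independent of $u$ and $M$, such that*

$$\alpha=ZW,\qquad W=e^{-\langle z,\xi\rangle-\|z\|^2/2},\qquad u-w=\sqrt\lambda\,\big(z-R(z+\xi)\big).$$

*If $u$ is state-independent, then $\mathcal L(u,M)=\frac{\lambda Z}T(\|z\|^2+\|R\|_{\rm HS}^2)$. The optimal matrices are $M^*_t(s)=e^{A^\top(s-t)}$, for which $R=0$ and $w=u^*$.*

**The algorithm.** We run their Algorithm 2 over $u\in L^2$, with SGD as the optimizer. With learning rate $\bar\eta$ and batch size $m$, Lemma 1 gives

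$$z_{n+1}=z_n-\eta\,\hat g_n,\qquad \hat g_n=\frac1m\sum_{i=1}^mW_{n,i}\big(z_n-R_n(z_n+\xi_{n,i})\big). \tag{1}$$

Here $\eta=2Z\bar\eta/T$ is the *normalized step size*. Given the past, $\hat g_n$ has mean $z_n$ and finite moments of all orders. Exact gradient descent would multiply the error by $1-\eta$.

The matrices used at step $n$ may be any function of the past. We call them *$\Lambda$-bounded* if $T\|R_n(t,s)\|_{\rm op}\le\Lambda$ for all $n,t,s$. This holds for some $\Lambda$ whenever $M$ and $\partial_sM$ stay uniformly bounded during training.

**Measuring progress.** Set

$$r_n=\|z_n\|,\qquad D_n=r_n^2/2,\qquad D=D_0,\qquad \tau=\inf\{n:D_n\le1\}.$$

By Girsanov's theorem, $D_n$ is the KL divergence between the current and optimal path laws. For example, if $A=0$, $\sigma=I$, $\gamma=(1,\dots,1)$ and $u_0=0$, then $D=dT/(2\lambda)$.

### 2.2 Existing approaches and related work

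**Importance weights in control.** Nüsken and Richter (2021) showed that the relative error of the cross-entropy estimator grows exponentially under tensorization. Hartmann and Richter (2024) bounded the relative variance of the weight from below in terms of KL divergence. Chatterjee and Diaconis (2018) showed that about $e^{\rm KL}$ samples are necessary and sufficient for importance sampling from a fixed proposal when the log-weight concentrates.

These results concern a single estimate. A training run changes its proposal and need not estimate any gradient accurately, so they do not give lower bounds on $\tau$. Part (c) of our Theorem 3 is the truncation argument of Chatterjee and Diaconis.

**Better targets and modified weights.** Pidstrigach et al. (2025) and Kahouli et al. (2025) optimize the variance of related regression targets. Domingo-Enrich (2024) and Domingo-Enrich et al. (2024) study losses without the weight, and Blessing et al. (2025) temper it using trust regions. Our results show that better matrices cannot replace such changes under SGD.

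**Adaptive importance sampling.** Ryu and Boyd (2014) and Akyildiz and Míguez (2021) prove convergence rates for stochastic minimization of the estimator's variance or of a $\chi^2$ divergence, under boundedness assumptions. Perello and Akyildiz (2023) observe numerical divergence of SGD on a $\chi^2$ objective. That objective itself grows exponentially, whereas ours is quadratic.

**Multiplicative noise.** Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) derive heavy tails for SGD from independent random multipliers. Wu (2026, Proposition 9.5) gives such an example that diverges at a particular step size. In (1) the law of the multiplier depends on the error, and no constant step size is small enough.

Altschuler and Parrilo (2024) analyze random step sizes through logarithmic potentials, a viewpoint we share. Our Lyapunov arguments follow the method of Lamperti (1960) for chains with asymptotically zero drift.

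## 3 The training time of SOCM

We begin with the lower bound. Complete proofs for this section are in Appendix C.

**Theorem 1 (Lower bound for all bounded matrices).** *Fix $\eta>0$, $m\ge1$ and $\Lambda\ge0$. There is $C=C(\eta,m,\Lambda)$ such that every run of (1) with $\Lambda$-bounded matrices and $D>1$ satisfies*

$$\mathbb P(\tau>N)\ \ge\ \frac{\log D-4\log\log(3d)-C}{\log\log N+C\log\log\log N}\qquad\text{for all }N\ge\max(e^D,C). \tag{2}$$

*Moreover, for every $u_0\ne u^*$ and every rule for choosing $\Lambda$-bounded matrices, there is $c>0$ such that for all large $N$,*

$$\frac1N\sum_{n=1}^N\mathbb ED_n\ge\frac{c\log N}{\log\log N},\qquad\text{and, if }D>1,\qquad\mathbb P(\tau>N)\ge\frac c{\log\log N}. \tag{3}$$

**Theorem 2 (The optimal matrices attain the bound).** *Fix $\eta>0$ and $m\ge1$, and use $M^*$ at every step. There is $C=C(\eta,m)$ such that, for $D>1$ and $N\ge3$,*

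$$\mathbb P(\tau>N)\le\frac{\log D+C}{\log\log N}. \tag{4}$$

*For every $\beta>1$, uniformly in the dimension,*

$$\lim_{D\to\infty}\mathbb P\big(\tau>\exp(D^\beta)\big)=1/\beta. \tag{5}$$

The bounds (2) and (4) agree in their leading constant when $\log D\gg1+\log\log(3d)$. In particular, $\tau$ is almost surely finite under $M^*$, but even $\log\log(3+\tau)$ has infinite mean.

**Proof sketch of Theorems 1 and 2.** Take $R=0$ and $m=1$, so that $r_{n+1}=|1-\eta W|\,r_n$. At error $r$, the weight has density

$$\frac{e^{-r^2/8}}{\sqrt{2\pi}\,r}\cdot a^{-3/2}\cdot e^{-(\log a)^2/(2r^2)},\qquad a>0.$$

For large $r$, the iterate waits about $e^{r^2/8}$ steps and then receives a kick whose size has intensity $a^{-3/2}da$. Kicks with $\eta a<2$ reduce the error, and larger ones increase it. The next identity shows that these effects cancel exactly on the logarithmic scale. It is a vector form of a classical integral.

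**Proposition 1 (The weight is critical).** *For a unit vector $\zeta$ and any vector $V$ in a real Hilbert space,*

$$J(V):=\int_0^\infty\log\|\zeta-aV\|\;a^{-3/2}\,da=\pi\sqrt{2\big(\|V\|-\langle\zeta,V\rangle\big)}.$$

Thus $J(\eta\zeta)=0$ for every $\eta>0$, and $\log r_n$ is nearly a martingale. It reaches a high level $L$ before returning to a bounded range with probability about $(\log r_0)/L$. Once there, it stalls for about $\exp(e^{2L}/8)$ steps. Taking $2L\approx\log\log N$ gives the rate.

Other matrices change the direction $V$ of the kick. Since $J\ge0$, they cannot create an inward drift at leading order. ∎

**Tuning the algorithm.** Now replace (1) by $z_{n+1}=z_n-P_n\hat g_n$. The bounded linear operator $P_n$, the batch size $m_n$ and the matrices are chosen from the past. They may use knowledge of $u^*$, and no uniform bound is imposed on them. This covers all step-size schedules, as well as division by a running average of earlier weights. Let $\mathcal N=\sum_{n<\tau}m_n$ be the number of trajectories used.

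**Theorem 3 (Optimal tuning).**

*(a) For an absolute constant $C$, every such rule satisfies $\mathbb P(\mathcal N\le N)\le C(\log(ND)/D)^{1/8}$ for all $N\ge1$ and $D\ge2$.*

*(b) For every $\epsilon\in(0,1)$ there are $c_\epsilon,D_\epsilon>0$ such that every such rule satisfies $\mathbb P(\mathcal N>e^{(1-\epsilon)D})\ge c_\epsilon$ when $D\ge D_\epsilon$.*

*(c) With $M^*$, $P_0=I$ and $m_0=\lceil e^{D+D^{2/3}}\rceil$, we have $\mathbb P(\tau\le1)\to1$ as $D\to\infty$.*

So if the success probability must tend to one, updating the sampling control during training does not improve the exponent over a single large batch.

**Clipping and Adam.** Updates that are nonlinear in the current gradient fall outside Theorem 3. If they operate at a fixed scale, a third exponent appears.

**Proposition 2 (Bounded updates).** *Suppose the matrices are $\Lambda$-bounded, $D\ge3$, and the optimizer satisfies*

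$$\|z_n-z_0\|\le\Gamma\sum_{j<n}\min(1,\|\hat g_j\|)\quad\text{for all }n. \tag{6}$$

*Then*

$$\mathbb P(\tau\le N)\le C(\Lambda)\,\Gamma N\sqrt m\,(D+d)^{1/4}e^{-D/4+\sqrt D}.$$

*Conversely, with $M^*$, $\eta=m=1$ and steps clipped to norm one, $\mathbb E\tau=O(De^{D/4})$.*

Consider Adam on $p$ orthonormal coordinates of $u/\sqrt\lambda$, with a positive stabilizing constant and $\beta_1^2<\beta_2<1$. It satisfies (6) with $\Gamma=C\sqrt p$, where $C$ depends on the hyperparameters and on an upper bound for $\lambda Z/T$. This last dependence is a real restriction, because adding a constant to $g$ rescales $Z$.

## 4 Examples of divergence

By Proposition 1, kicks that make a fixed nonzero angle with the error push it outward. The next two models produce such an angle. Each contains $u^*$, and each has a loss that is quadratic in $\theta\in\mathbb R^2$ with condition number one.

**Theorem 4.** *Run on-policy SGD in $\theta$ on the SOCM loss, with any constant step size and batch size.*

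*(a) (Identity matrices.) Let $d=2$, $\sigma=I$ and $A^\top=\begin{pmatrix}0&-\omega\\\omega&0\end{pmatrix}$, with $\omega T\notin2\pi\mathbb Z$. Let $u_\theta(t)=e^{A^\top(T-t)}\theta$ and $M\equiv I$. Then $\|\theta_n\|\to\infty$ almost surely from every initialization, including the optimum.*

*(b) (Optimal matrices.) Let $d=3$, $A=0$, $\sigma=I$, $\lambda=T=1$, $X_0=0$ and $\gamma=e_3$. Let $u_\theta(x)=u^*+(\theta^{(1)}x^{(1)}+\theta^{(2)}x^{(2)})e_3$ and $M=M^*$. For every $\theta_0\ne0$, the probability that $\|\theta_n\|\to\infty$ is positive. It is at least $1-C\|\theta_0\|^{-c}$, where $c,C>0$ do not depend on $\theta_0$.*

Part (a) uses the identity-matrix ablation of the original paper. Since $\omega$ can be arbitrarily small, these matrices can be arbitrarily close to $M^*$. In part (b) the target has no noise, and two superfluous feedback gains are enough for divergence.

## 5 Conclusion

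On the linear benchmark with state-independent controls, no bounded reparameterization matrices improve on a failure probability of order $1/\log\log N$ under constant-step SGD. Arbitrary tuning from the past reduces the high-probability cost to $e^{(1+o(1))D}$ trajectories, and no further.

The obstruction is the use of the raw weight. With $M^*$ and $\eta=1$, dividing $\hat g_n$ by the mean weight of the *current* batch solves the same instance in one step. That normalization gives a biased gradient on general problems, and it lies outside our lower bounds. Path-dependent matrices, scale-invariant optimizers and general neural parameterizations are also not covered.

## Appendix A. Technical assumptions

Trajectories are simulated exactly, and the initial control is deterministic. The matrices are jointly measurable in $(t,s)$ and continuously differentiable in $s$, and the kernel $R$ is square integrable.

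A quantity is *chosen from the past* if it is a measurable function of the earlier batches and of independent randomness. All one-step expectations below are conditional on the past. Positive constants $c,C$ may change from line to line.

## Appendix B. Proofs of Section 2

**Proof of Lemma 1.** Let $p(s)=e^{A^\top(T-s)}\gamma$, so that $u^*=-\sigma^\top p$. Variation of constants gives $g(X_T)=c_0-\langle u^*,u+\sqrt\lambda\,\xi\rangle$ for a constant $c_0$. Completing the square gives $\alpha=ZW$, with $\lambda\log Z=\|u^*\|^2/2-c_0$.

Next, $\sigma^\top\partial_s(M_t(s)p(s))=R(t,s)u^*(s)$. Integrating over $[t,T]$ gives

$$-\sigma^\top M_t(T)\gamma=u^*(t)-(Ru^*)(t).$$

Hence $w=u^*+\sqrt\lambda\,R(z+\xi)$.

If $z$ is deterministic, then $z+\xi$ is white noise under the measure weighted by $W$. This gives the formula for $\mathcal L$. Finally, $R=0$ is equivalent to $\partial_sM=MA^\top$. ∎

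We record two further facts. For $\Lambda$-bounded matrices, the kernel of $R^j$ has norm at most $(\Lambda/T)^j(s-t)^{j-1}/(j-1)!$. Young's inequality gives $\|R^j\|\le\Lambda^j/j!$. Therefore

$$\|R\|\le\Lambda,\qquad\|(I-R/2)^{-1}\|\le e^{\Lambda/2},\qquad\|R\|_{\rm HS}^2\le d\Lambda^2. \tag{7}$$

For deterministic $z=r\zeta$ with $\|\zeta\|=1$ and $r>0$, let $G=-\langle\zeta,\xi\rangle\sim N(0,1)$ and $\xi^\perp=\xi+G\zeta$. Then $R\xi^\perp$ is a centered Gaussian vector independent of $G$, and $\mathbb E\|R\xi^\perp\|^2\le\|R\|_{\rm HS}^2$. Since $\log W=rG-r^2/2$,

$$z-R(z+\xi)=(I-R/2)z-R\xi^\perp+\frac{\log W}{r^2}\,Rz. \tag{8}$$

## Appendix C. Proofs of Section 3

### C.1 Proposition 1 and a sublevel estimate

**Proof of Proposition 1.** For $c>0$, integration by parts gives

$$\int_0^\infty\log(1+ac)\,a^{-3/2}da=2\int_0^\infty\frac{c\,a^{-1/2}}{1+ac}\,da=2\pi\sqrt c.$$

The first and last expressions are analytic on $\mathbb C\setminus(-\infty,0]$, so they agree there.

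The case $V=0$ is trivial. If $V$ makes an angle $\phi\in(0,\pi]$ with $\zeta$, take $c=-\|V\|e^{i\phi}$. Then $|1+ac|=\|\zeta-aV\|$ and $\operatorname{Re}\sqrt c=\sqrt{(|c|+\operatorname{Re}c)/2}$. Taking real parts proves the claim. The case $\phi=0$ follows by monotone convergence. ∎

By (8), each trajectory contributes a kick of the form

$$k(y)=e^y(V+yU),$$

where $y$ is its log-weight up to a shift. The following estimate, of van der Corput type, limits how often a kick can nearly cancel the error.

**Lemma 2.** *For all vectors $V,U$, all $\zeta\ne0$ and every interval $\mathcal I$ of length one,*

$$\int_{\mathcal I}\|\zeta-k(y)\|^{-1/4}dy\le8\|\zeta\|^{-1/4}.$$

*Proof.* By scaling, assume $\|\zeta\|=1$. Then $\|\zeta-k(y)\|\ge e^y|\psi(y)|$, where $\psi(y)=e^{-y}-\langle\zeta,V+yU\rangle$.

On $\mathcal I=[j,j+1]$ we have $\psi''\ge e^{-j-1}$. On each of the at most two intervals where $\psi$ is monotone, the set $\{|\psi|\le te^{-j}\}$ therefore has length at most $2\sqrt{et}$. So $\{y\in\mathcal I:\|\zeta-k(y)\|\le t\}$ has measure at most $7\sqrt t$. The integral is at most $1+\int_1^\infty7v^{-2}dv=8$. ∎

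### C.2 One step of SGD

Let $(V,\ell,\rho)$ be a random triple with $\rho>0$. Given this triple, let $Y\sim N(\ell-\rho^2/2,\rho^2)$. Fix a vector $U$ and a unit vector $\zeta$. Let $k_1,\dots,k_m$ be independent copies of $k=e^Y(V+YU)$, and set

$$\Delta=\log\Big\|\zeta-\sum_ik_i\Big\|,\qquad\hat q=\frac{e^{\ell/2-\rho^2/8}}{\sqrt{2\pi}\,\rho},\qquad q=\mathbb E\hat q.$$

Write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for the law of the triple reweighted by $\hat q/q$. Expanding the Gaussian density gives

$$\mathbb E\,F(Y,V)=q\,\tilde{\mathbb E}\int F(y,V)\,e^{-y/2}\chi(y)\,dy,\qquad\chi(y)=e^{-(y-\ell)^2/(2\rho^2)}. \tag{9}$$

Note that $0\le1-\chi(y)\le(1+y^2)H$, where $H=(1+\ell^2)/\rho^2$.

**Lemma 3.** *Assume that*

$$\mathbb E\rho^{-1}\le K,\qquad\tilde{\mathbb E}\|V\|^4\le K,\qquad\tilde{\mathbb P}(\|V\|\ge\tfrac12)\ge1/K,$$

*and that $q$, $\|U\|$ and $(\tilde{\mathbb E}H^2)^{1/2}$ are at most $\delta$. If $\delta\le\delta_0(m,K)$, then with constants depending only on $m$ and $K$:*

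1. $|\mathbb E\Delta-mq\,\tilde{\mathbb E}J(V)|\le Cq\,\delta^{1/8}$.
2. $\mathbb Ee^{|\Delta|/4}\le1+Cq$. *Consequently $\mathbb E(|\Delta|-t)_+\le Cqe^{-t/4}$ for all $t\ge0$.*
3. $\mathbb P(\Delta\ge1)\ge cq$.

*Proof.* Let $S=1+\|V\|$ and $y_*=-2\log(8mS)$. Call a kick *large* if $Y>y_*$, and *small* otherwise. Since $\|k(y)\|\le S(1+|y|)e^y$, a small kick has norm at most $2Se^{y_*/2}=1/(4m)$.

Integrating in (9) gives

$$\mathbb P(\text{large})+\mathbb E[\|k\|^{1/4};\text{large}]+\mathbb E[\|k\|;\text{small}]\le Cq. \tag{10}$$

In particular, $\mathbb E\|k\|^{1/4}\le Cq^{1/4}$. Summing Lemma 2 over unit intervals gives, for every fixed $\zeta'\ne0$,

$$\mathbb E[\|\zeta'-k\|^{-1/4};\text{large}]\le Cq\|\zeta'\|^{-1/4},\qquad\mathbb E\|\zeta'-k\|^{-1/4}\le C\|\zeta'\|^{-1/4}. \tag{11}$$

For the second bound, we used that the suprema of a normal density over consecutive unit intervals sum to at most $C(1+1/\rho)$.

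*Part 2.* We have $e^{\Delta/4}\le1+\sum_j\|k_j\|^{1/4}$. By (10) and independence, $\mathbb E[e^{\Delta/4};k_i\text{ large}]\le Cq$. Applying (11) first to $k_i$ and then to the other kicks gives

$$\mathbb E[e^{-\Delta/4};k_i\text{ large}]\le Cq. \tag{12}$$

If all kicks are small, then $|\Delta|\le2\sum_j\|k_j\|\le1/2$, and (10) applies. This proves the first assertion. The second follows from $(v-t)_+\le4e^{-t/4}(e^{v/4}-1)$ for $v,t\ge0$.

*Part 3.* By (9), the event $\{Y\in[3,4],\ \|V\|\ge1/2\}$ has probability at least $qe^{-2}(1/K-17\delta)$. On this event $\|k\|\ge5$, provided $\delta\le1/16$. Independently, the other kicks are all small with probability at least $1/2$. In that case $e^\Delta\ge5-1-1/4>e$.

*Part 1, one kick.* We use the inequality

$$|\log a-\log b|\le p^{-1}|a-b|^p(a^{-p}+b^{-p}),\qquad a,b>0,\quad0<p\le1. \tag{13}$$

Let $F(y)=\log\|\zeta-k(y)\|$ and $F_0(y)=\log\|\zeta-e^yV\|$. For $y\le y_*$,

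$$|F-F_0|\le2\|U\|\,|y|e^y,\qquad|F_0|\le2Se^y.$$

For $y>y_*$,

$$|F-F_0|\le4(\|U\|\,|y|e^y)^{1/4}(e^{-F/4}+e^{-F_0/4}),\qquad|F_0|\le4(Se^y)^{1/4}+4e^{-F_0/4}.$$

Sum Lemma 2 over the unit intervals above $y_*$ and use $e^{-y_*/2}=8mS$. This gives

$$\int|F-F_0|\,e^{-y/2}dy\le CS^2\delta^{1/4},\qquad\int(1+y^2)|F_0|\,e^{-y/2}dy\le CS^2.$$

The substitution $a=e^y$ shows that $\int F_0e^{-y/2}dy=J(V)$. Also, $\tilde{\mathbb E}[S^2H]\le C\delta$ by Cauchy–Schwarz. For $\Delta_i=\log\|\zeta-k_i\|$, formula (9) now gives

$$\mathbb E|\Delta_i|\le Cq,\qquad|\mathbb E\Delta_i-q\,\tilde{\mathbb E}J(V)|\le Cq\,\delta^{1/4}.$$

*Part 1, the batch.* It suffices to show that $\mathbb E|\Delta-\sum_j\Delta_j|\le Cq^{9/8}$.

The Hessian of $\log\|\cdot\|$ is bounded within distance $1/4$ of $\zeta$. When all kicks are small, it follows that

$$\Big|\Delta-\sum_j\Delta_j\Big|\le C\sum_{i<j}\|k_i\|\|k_j\|.$$

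By (10), this case contributes at most $Cq^2$.

On the event that $k_i$ is large, each $|\Delta_j|$ with $j\ne i$ contributes at most $Cq^2$, by independence. Put $k'=\sum_{j\ne i}k_j$. By (13),

$$|\Delta-\Delta_i|\le8\|k'\|^{1/8}(e^{-\Delta/8}+e^{-\Delta_i/8}).$$

Cauchy–Schwarz and (10)–(12) bound the contribution of this term by

$$C\big(\mathbb E\|k'\|^{1/4}\cdot\mathbb P(k_i\text{ large})\big)^{1/2}q^{1/2}\le Cq^{9/8}.$$

Summing over $i$ completes the proof. ∎

**Application to (1).** Let $z=r\zeta$ with $r\ge r_*:=C_*\log^2(3d)$, where $C_*=C_*(\eta,m,\Lambda)$ is large. Define

$$V_0=(I-R/2)\zeta-R\xi^\perp/r,\qquad\kappa^2=\mathbb E\|V_0\|^2,\qquad\ell=\log(\eta\kappa/m),$$

$$\rho=r,\qquad Y=\log W+\ell,\qquad U=\frac{R\zeta}{\kappa r^2},\qquad V=\frac{V_0}\kappa-\ell U. \tag{14}$$

By (8), the next iterate is $r(\zeta-\sum_ik_i)$, so $\Delta$ is the increment of $\log r_n$. Here $\hat q$ is deterministic and $\tilde{\mathbb E}=\mathbb E$.

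By (7), $e^{-\Lambda/2}\le\kappa\le C\sqrt d$. For large $C_*$ we therefore have $|\ell|\le\sqrt r$, $\|U\|\le C/r^2$ and

$$e^{-r^2/7}\le q\le e^{-r^2/9}. \tag{15}$$

The vector $V$ is Gaussian with $\mathbb E\|V\|^2\in[1/2,2]$. Hence $\mathbb E\|V\|^4\le3(\mathbb E\|V\|^2)^2\le12$. The Paley–Zygmund inequality gives $\mathbb P(\|V\|\ge1/2)\ge1/12$.

Lemma 3 thus applies with $K=12$ and $\delta=2/r$. By Proposition 1,

$$\mathbb E\Delta\ge-Cqr^{-1/8},\qquad\text{and if }R=0,\quad|\mathbb E\Delta|\le Cqr^{-1/8}. \tag{16}$$

### C.3 Proof of Theorem 1

Let $x_n=\log r_n$ and $x_*=\log r_*\ge2$. Define

$$h(x)=\frac{t^2}{1+t},\qquad t=(x-x_*)_+.$$

This function is convex, with $0\le h'\le1$ and $t-1\le h\le t$. For $x\ge x_*$ we have $h''\ge2/x^3$ on $(x,x+1)$, so

$$h(x+\Delta)\ge h(x)+h'(x)\Delta+x^{-3}\mathbf 1\{\Delta\ge1\}. \tag{17}$$

**Reaching a high level.** Define $L$ by $e^{2(L-1)}=18\log N$. Put $L^+=L+16\log L$ and $\Psi(x)=h(\min(x,L^+))$.

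We may assume $x_0>x_*+1$, since otherwise (2) is trivial. As $N\ge e^D$, we also have $x_0<L-1$.

Note that $\Psi(x)\ge h(x)-(x-L^+)_+$. For $x\in(x_*,L)$, Lemma 3, (16) and (17) give

$$\mathbb E\Psi(x+\Delta)-\Psi(x)\ge q\,(cx^{-3}-Ce^{-x/8}-CL^{-4})\ge\tfrac c2\,qx^{-3}, \tag{18}$$

once $C_*$ is large enough.

Let $\nu$ be the exit time of $(x_n)$ from $(x_*,L)$. The function $\Psi$ takes values in $[0,L^+]$, and its drift before $\nu$ is bounded away from zero. So $\nu$ is almost surely finite, and optional stopping gives

$$\mathbb P(x_\nu\ge L)\ge\frac{x_0-x_*-1}{L^+}.$$

**Staying there.** While $x_n\ge L-1$, Lemma 3 and (15) give $\mathbb E|\Delta|\le CN^{-2}$. By Markov's inequality, a run started at or above $L$ drops below $L-1$ within $N$ steps with probability at most $C/N$.

Let $\mathcal E$ be the event that the exit is upward and the next $N$ iterates stay at or above $L-1$. Then $\tau>N$ on $\mathcal E$, and

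$$\mathbb P(\mathcal E)\ge\frac{x_0-x_*-1}{L^+}-\frac CN.$$

Finally,

$$2x_0=\log(2D),\qquad2x_*=4\log\log(3d)+C,\qquad2L^+\le\log\log N+C\log\log\log N.$$

This proves (2).

**The mean error.** Suppose first that $x_0\in[x_*+2,x^+]$ for a fixed $x^+$, and let $N$ be large. Then $\mathbb P(\mathcal E)\ge c/\log\log N$.

By (15) and (18), the expected number of $n<\nu$ with $r_n^2\le\log N$ is at most $CL^4N^{1/7}$. On $\mathcal E$, every other $n<N$ has $D_n\ge\frac12\log N$. Hence

$$\sum_{n<N}\mathbb ED_n\ge\tfrac12\log N\,\big(N\,\mathbb P(\mathcal E)-CL^4N^{1/7}\big)\ge\frac{cN\log N}{\log\log N}.$$

Now let $z_0\ne0$ be arbitrary. The vector $(I-R_0/2)z_0-R_0\xi^\perp$ has nonzero mean by (7). Whenever it is nonzero, (8) shows that the norm of the kick tends to infinity with $G$. So $r_1$ is unbounded, and $x_1\in[x_*+2,x^+]$ with positive probability for some $x^+$. Applying the preceding bounds from time $1$ proves (3). ∎

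### C.4 Proof of Theorem 2

With $R=0$ we have $r_{n+1}=|1-\eta\bar W_n|\,r_n$, where $\bar W_n$ is the batch mean of the weights. The law of this chain does not depend on $d$, so we take $d=1$.

Let $\underline x=\frac12\log2$, so that $\tau=\inf\{n:x_n\le\underline x\}$. For a constant $K_0>0$ to be chosen, define

$$\Phi(x)=\big(K_0+2x-h(x)\big)\mathbf 1\{x>\underline x\}.$$

For $x>\underline x$ we have $K_0+x\le\Phi(x)\le K_0+x+x_*+1$. For all $x$ we have $0\le\Phi(x)\le K_0+2x-h(x)+2x_-$.

If $x\ge x_*$, then Lemma 3, (16) and (17) give, for large $C_*$,

$$\mathbb E\Phi(x+\Delta)-\Phi(x)\le2|\mathbb E\Delta|-x^{-3}\mathbb P(\Delta\ge1)+2\mathbb E(|\Delta|-x)_+\le-cqx^{-3}.$$

If $\underline x<x<x_*$, the event $|1-\eta\bar W|\le1/r_*$ has probability at least some $c'>0$, by continuity and compactness. On this event the next value of $\Phi$ is zero. Since $\Delta\le\eta\bar W$ and $\mathbb E\bar W=1$,

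$$\mathbb E\Phi(x+\Delta)-\Phi(x)\le-c'K_0+2x_*+2\eta.$$

Choose $K_0$ so that the right side is at most $-1$.

Now put $L=\frac12\log\log N$. We may assume that $N$ is large and $x_0<L$, since otherwise (4) is trivial. Let $\nu$ be the exit time from $(\underline x,L)$. Optional stopping and (15) give

$$\mathbb P(x_\nu\ge L)\le\frac{x_0+C}L,\qquad\mathbb E\nu\le CL^4N^{1/7}.$$

Since $\mathbb P(\tau>N)\le\mathbb P(x_\nu\ge L)+\mathbb E\nu/N$, we obtain (4).

For (5), take $N=\lfloor\exp(D^\beta)\rfloor$ in (4), and in (2) with $d=1$. ∎

### C.5 Proof of Theorem 3

**Lemma 4.** *Let $Y$ take values in $(-\infty,\infty]$, with tail $\bar F(y)=\mathbb P(Y>y)$. Suppose that on $\mathbb R$ it has a density bounded by $\beta\bar F$, where $0<\beta<1$. Let $k=k(Y)$ for fixed vectors $V,U$. When $Y=\infty$, interpret $\|k\|$ and $\|\zeta-k\|$ as $\infty$.*

1. *If $\beta\le1/400$, then $\mathbb E\|\zeta-k\|^{-1/4}\le\|\zeta\|^{-1/4}$ for every $\zeta\ne0$.*
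2. *For every $t\ge1$, $\mathbb E\min(1,\|k\|)\le C(\beta,t)\,\mathbb P(\|k\|>t)$.*

*Proof.* The case $V=U=0$ is trivial, and in part 1 we may assume $\|\zeta\|=1$. The hypothesis gives $\bar F(y+v)\ge e^{-\beta v}\bar F(y)$ for $v\ge0$.

Put $\vartheta=(1-\beta)/2$ and $n(y)=e^y(\|V+yU\|+\|U\|/\vartheta)$. Then $(\log n)'\ge1-\vartheta$ almost everywhere. Translating $Y$ preserves the form of $k$, so we may assume $n(0)=1$.

The set $\mathcal I=\{y:\|V+yU\|<\|U\|\}$ is an interval of length at most two. We obtain

$$\|k(y)\|\le e^{(1-\vartheta)y}\quad(y\le0),\qquad\|k(y)\|\ge\tfrac\vartheta2e^{y/2}\quad(y\ge0,\ y\notin\mathcal I).$$

The first bound yields $\mathbb E[\|k\|;Y\le0]\le\beta\bar F(0)/\vartheta$.

For part 1, let $\phi(y)=\|\zeta-k(y)\|^{-1/4}$. For $y\le-2$ we have $\phi\le1+\|k\|$. For $y\in[10,\infty]\setminus\mathcal I$ we have $\|k\|\ge17$, so $\phi\le1/2$. The remaining set is covered by 14 unit intervals, and on it the density is at most $\beta e^{2\beta}\bar F(0)$. By Lemma 2,

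$$\mathbb E\phi(Y)\le1-\tfrac12\bar F(0)+\beta\bar F(0)\big(1/\vartheta+112e^{2\beta}\big)\le1.$$

For part 2, we have $\mathbb E\min(1,\|k\|)\le(1+1/\vartheta)\bar F(0)$. With $y_t=2\log(2t/\vartheta)$,

$$\mathbb P(\|k\|>t)\ge\mathbb P(Y>y_t,\ Y\notin\mathcal I)\ge e^{-2}\bar F(y_t)\ge e^{-2-y_t}\bar F(0).\qquad∎$$

To apply the lemma, fix $b\ge0$. Declare a trajectory *killed* if $G>b$, which has probability at most $e^{-b^2/2}$. Set $Y=\infty$ for a killed trajectory and $Y=\log W$ otherwise.

The standard normal hazard rate is at most $b+1$ on $(-\infty,b]$. So at error $r$, the density of $Y$ is at most $\frac{b+1}r\bar F$. By (8), conditionally on the past and on $\xi^\perp$, every preconditioned kick that is not killed has the form $k(Y)$.

In parts (a) and (b), we stop the rule before it exceeds $N$ trajectories.

**Part (a).** Let $b=\sqrt{2\log(ND)}$ and $\bar r=400(b+1)$. We may assume $r_0>\bar r$.

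Subtract the kicks from the error one at a time, and stop when a batch ends with $r_n<\bar r$. Consider the norm of the running vector raised to the power $-1/4$, set to zero after a killing. By Lemma 4(1), this is a supermartingale. Hence

$$\mathbb P(\mathcal N\le N)\le(\bar r/r_0)^{1/4}+Ne^{-b^2/2}\le C\big(\log(ND)/D\big)^{1/8}.$$

**Part (b).** Let $N=e^{(1-\epsilon)D}$. Choose $\beta<1$ with $\beta^4>1-\epsilon$, and put $b=\beta^2r_0-1$. Then $Ne^{-b^2/2}=o(1)$.

By part (a), there is an absolute $K\ge1$ with the following property for large $D$. From any iterate with error at least $Kr_0$, the probability of success within $N$ further trajectories is at most $1/2$.

Let $\delta_n=\|z_{n+1}-z_n\|/r_0$. Let $\mathcal A$ be the event that $\sum_n\delta_n>1-\beta$. Let $\nu$ be the first iteration at which the running sum exceeds $1-\beta$, or the last iteration if there is none. For $n\le\nu$ we have $\beta r_0\le r_n\le2r_0$. Outside $\mathcal A$, the run fails.

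We use the inequality of Montgomery-Smith (1993): partial sums $S_j$ of i.i.d. Banach-valued random variables satisfy

$$\mathbb P\big(\max_{j\le m}\|S_j\|>t\big)\le9\,\mathbb P(\|S_m\|>t/30).$$

At iteration $n$, let $\pi_n$ be the conditional probability that a given kick has norm above $60(K+2)r_0$. Each kick is a difference of two partial sums, so

$$\min(1,m_n\pi_n)\le2\,\mathbb P\big(\max_i\|k_i\|>60(K+2)r_0\big)\le18\,\mathbb P(\delta_n>K+2).$$

Apply Lemma 4(2) to each $k_i/r_0$. Conditionally on the past, for $n\le\nu$,

$$\mathbb E\min(1,\delta_n)\le\min(1,Cm_n\pi_n)+Cm_ne^{-b^2/2}\le C\,\mathbb P(\delta_n>K+2)+Cm_ne^{-b^2/2},$$

with $C=C(\epsilon)$.

Sum over $n\le\nu$. In this range, $\delta_n>K+2$ can occur only at $n=\nu$. Therefore

$$(1-\beta)\,\mathbb P(\mathcal A)\le C\,\mathbb P(\delta_\nu>K+2)+o(1).$$

The event $\delta_\nu>K+2$ lies in $\mathcal A$ and forces $r_{\nu+1}\ge Kr_0$. The failure probability is thus at least

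$$1-\mathbb P(\mathcal A)+\tfrac12\mathbb P(\delta_\nu>K+2)\ge\min\Big(1,\frac{1-\beta}{2C}\Big)-o(1).$$

**Part (c).** Here $r_1=|1-\bar W|\,r_0$. Put $t=D^{2/3}$ and $a=e^{D+t/2}$. Under the measure weighted by $W$, we have $\log W\sim N(D,2D)$. Truncating the weights at $a$ gives

$$\mathbb E|\bar W-1|\le\sqrt{a/m_0}+2\,\mathbb E[W;W>a]\le e^{-t/4}+2e^{-t^2/(16D)}=o(1/r_0).$$

Markov's inequality finishes the proof. ∎

### C.6 Proof of Proposition 2

The Cameron–Martin formula and (7) give

$$\mathbb E\min(1,\|\hat g\|)\le\mathbb E\|\hat g\|^{1/2}\le\sqrt m\,e^{-r^2/8}\,\mathbb E\|z-R(z/2+\xi)\|^{1/2}\le C\sqrt m\,(r^2+d)^{1/4}e^{-r^2/8}.$$

Since $D\ge3$, success requires leaving the unit ball around $z_0$. Inside this ball, $r^2/8\ge D/4-\sqrt D$. Sum the displayed bound up to the exit time or time $N$, whichever is first. Then (6) and Markov's inequality give the claim.

For clipped SGD, $r_{n+1}=r_n-\min(1,W_nr_n)$ before time $\tau$. The error never increases, and it decreases by one with probability at least $\mathbb P(G\ge r_0/2)$. So

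$$\mathbb E\tau\le\frac{\lceil r_0\rceil}{\mathbb P(G\ge r_0/2)}=O(De^{D/4}).\qquad∎$$

**Adam satisfies (6).** Let $g_j$ be one coordinate of the gradient at step $j$, so that $|g_j|\le(2\lambda Z/T)\|\hat g_j\|$. Let $\epsilon_0$ be the stabilizing constant.

At step $n$, the bias-corrected numerator is at most $\sum_{j\le n}\beta_1^{n-j}|g_j|$ in absolute value. For each $j\le n$, the denominator is at least $\max(\epsilon_0,\sqrt{1-\beta_2}\,\beta_2^{(n-j)/2}|g_j|)$. The coordinate therefore moves by at most

$$C\sum_{j\le n}(\beta_1/\sqrt{\beta_2})^{n-j}\min(1,\|\hat g_j\|).$$

Summing over $n$ and taking the Euclidean norm over the $p$ coordinates gives (6).

## Appendix D. Proofs of Section 4

We first show that in both models, Lemma 3 applies with $\delta\to0$ as the error $r\to\infty$, and that $\tilde{\mathbb E}J(V)\ge c>0$ for large $r$.

**Model (a).** Identify $\mathbb R^2$ with $\mathbb C$, so that $R(t,s)=i\omega$. The model is the complex line spanned by $\phi(t)=e^{i\omega(T-t)}$. The map $\theta\mapsto u_\theta$ is a multiple of an isometry. Hence SGD in $\theta$ is (1) with $R$ replaced by $\Pi R$, where $\Pi$ is the orthogonal projection onto this line.

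Since $R\phi=\phi-1$, the operator $\Pi R$ acts on the line as multiplication by

$$\mu=1-\frac{1-e^{-i\omega T}}{i\omega T},\qquad\operatorname{Im}\mu=\frac{1-\cos\omega T}{\omega T}\ne0.$$

Use the definitions (14). As $r\to\infty$, uniformly in $\zeta$, we have $\kappa\to|1-\mu/2|>0$ and

$$\mathbb E\Big\|V-\frac{1-\mu/2}{|1-\mu/2|}\,\zeta\Big\|^2\to0.$$

The hypotheses of Lemma 3 follow as in C.2. The limiting vector makes a fixed nonzero angle with $\zeta$, and $J$ is $\frac12$-Hölder by Proposition 1. Hence $\mathbb EJ(V)\ge c$ for large $r$.

**Model (b).** The first two state coordinates form a planar Brownian motion $\bar B$, independent of the third noise coordinate. Write $\theta=r\zeta$, let $\zeta^\perp$ be a unit normal to $\zeta$, and set

$$Q=\int_0^1\langle\zeta,\bar B_t\rangle^2dt,\qquad Q'=\int_0^1\langle\zeta,\bar B_t\rangle\langle\zeta^\perp,\bar B_t\rangle\,dt.$$

By Lemma 1, $w=u^*$, and given $\bar B$ we have $\log W\sim N(-r^2Q/2,r^2Q)$. The loss is $Z\|\theta\|^2/2$, and the one-sample gradient is $2ZWr(Q\zeta+Q'\zeta^\perp)$. This is the setting of C.2 with

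$$V=\zeta+(Q'/Q)\zeta^\perp,\qquad U=0,\qquad\ell=\log(\eta Q/m),\qquad\rho=r\sqrt Q.$$

Here $\hat q=\sqrt{\eta/(2\pi m)}\;r^{-1}e^{-r^2Q/8}$, so $q\le C/r$.

The Karhunen–Loève variances of Brownian motion are $\mu_j=((j-\frac12)\pi)^{-2}$. Reweighting by $e^{-r^2Q/8}$ changes those of $\langle\zeta,\bar B\rangle$ to $\tilde\mu_j=(\mu_j^{-1}+r^2/4)^{-1}$. Under $\tilde{\mathbb P}$ we can therefore write

$$Q=\sum_j\tilde\mu_jG_j^2,\qquad Q'=\sum_j\sqrt{\tilde\mu_j\mu_j}\;G_jG_j',$$

with independent standard normals $G_j,G_j'$.

We have $\sum_j\tilde\mu_j\le C/r$, and $\tilde\mu_j\ge1/(11r^2)$ for $j\le r$. The latter gives $rQ\ge\chi^2_{\lfloor r\rfloor}/(11r)$. So each fixed positive or negative moment of $rQ$ under $\tilde{\mathbb P}$ stays bounded as $r\to\infty$.

Also, $r\sqrt{\tilde\mu_j}\uparrow2$. Hence $rQ'$ has bounded moments and converges in mean square to $2\sum_j\sqrt{\mu_j}\,G_jG_j'$, which is almost surely nonzero. For large $r$, it follows that

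$$\tilde{\mathbb E}\|V\|^4\le C,\qquad(\tilde{\mathbb E}H^2)^{1/2}\le\frac{C\log^2r}r,\qquad\tilde{\mathbb P}(|Q'/Q|\ge c)\ge\tfrac12.$$

Moreover, $\|V\|\ge1$. Under the original law, $Q\ge\mu_2\chi_2^2$, so $\mathbb E\rho^{-1}\le C/r$. Lemma 3 applies, and Proposition 1 gives $\tilde{\mathbb E}J(V)\ge c$.

**Proof of Theorem 4.** In both models, Lemma 3 provides $r_*$ such that for $r\ge r_*$,

$$\mathbb E\Delta\ge cq,\qquad\mathbb E[\Delta^2e^{|\Delta|/8}]\le Cq.$$

For a small fixed $p\in(0,1/8]$, Taylor's formula gives

$$\mathbb Ee^{-p\Delta}\le1-cpq+Cp^2q\le1.$$

Hence $\max(r_n,r_*)^{-p}$ is a bounded supermartingale. In particular, $\max(r_n,r_*)$ converges almost surely in $[r_*,\infty]$.

From any state with nonzero error, the next error is unbounded, because the log-weight is conditionally Gaussian and the kick grows without bound with it. In model (a) the same holds at zero error, where the update is the nonzero Gaussian vector $\frac\eta m\sum_i\Pi R\xi_i$.

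For fixed noise, the update is continuous in the state. By Fatou's lemma, the probability that the next error exceeds a given level is lower semicontinuous in the state. It is therefore bounded away from zero on compact sets, with the origin excluded in model (b). By the conditional Borel–Cantelli lemma, almost no path stays in such a compact set forever.

In model (a), this rules out a finite limit, so $r_n\to\infty$ almost surely.

In model (b), it rules out a finite limit on the event that $r_n>r_*$ for all $n$. By optional stopping, this event has probability at least $1-(r_*/r_0)^p$. Finally, from any $\theta_0\ne0$ we have $r_1>2r_*$ with positive probability. So divergence has positive probability from every such start. ∎
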